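# NEARLY MATCHING BOUNDS ON THE MATRIX-VECTOR COST OF WEIGHTED LEAST SQUARES PROBLEMS WITH A WELL-CONDITIONED QUASI-OPTIMAL GENERALIZED INVERSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the products with $A$ and $A^T$ needed to solve a least squares problem whose weight $W$ has condition number at most $\omega$. We assume that $A$ has some generalized inverse, unknown to the algorithm, whose condition number is at most $\chi$ and whose projector has $W$-norm at most $K$. A mapping matrix is constructed with which Orthomin($k$) reaches relative accuracy $\varepsilon$ in $O(\chi(\ln\omega)^{\gamma}\ln(1/\varepsilon))$ products for each fixed $K\ge2$, where $\gamma=\log_2(48K\ln K)$. The usual bound for the normal equation grows like $\omega^{1/2}$. For $K\ge128$ and $\chi\ge4$, we prove that in the worst case no algorithm, even a randomized one, has an exponent below $\log_2K-6$. Hence the best exponent is asymptotic to $\log_2K$ for large $K$. Arithmetic is exact, and operations with $W$, including shifted solves, are not counted; they take linear time when $W$ is diagonal.

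*Key words and phrases:* Generalized inverse, lower bound, mapping matrix, matrix-vector complexity, Orthomin method, weighted least squares.

## 1. Introduction

Let $A$ be a real $m\times n$ matrix and $W$ a symmetric positive definite matrix of order $m$. We write $(y,z)_W=y^TWz$, and use $\|\cdot\|_W$ for the associated vector norm and the induced matrix norm. A norm without subscript is Euclidean, and symmetric matrices are ordered as quadratic forms. Our subject is the problem

$$\|b-A\bar x\|_W=\min_{x\in R^n}\|b-Ax\|_W,\tag{1.1}$$

scaled so that

$$\|A\|\le1,\qquad I\le W\le\omega I.\tag{1.2}$$

A solution is $\bar x=Gb$, where $G=N^+A^TW$ and $N=A^TWA$. We put $P=AG$ and $\bar r=b-A\bar x$.

For the conjugate gradient method on the normal equation $Nx=A^TWb$, the standard estimate is $O(\mathrm{cond}(A)\,\omega^{1/2}\ln(1/\varepsilon))$ steps. This is of little use when the weights cover many orders of magnitude. Zhang and Oyanagi (1990) studied the following alternative, called CR-WLS($k$), in which an $n\times m$ mapping matrix $B$ is built into Orthomin($k$):

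$$\begin{aligned}
&r_0=b-Ax_0,\qquad p_0=Br_0,\\
&\text{for } i=0,1,\dots\\
&\qquad\alpha_i=(r_i,Ap_i)_W/(Ap_i,Ap_i)_W,\\
&\qquad x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iAp_i,\\
&\qquad p_{i+1}=Br_{i+1}-\sum_{j=\max(0,i-k+1)}^{i}\frac{(ABr_{i+1},Ap_j)_W}{(Ap_j,Ap_j)_W}\,p_j .
\end{aligned}\tag{1.3}$$

They showed that it converges for all data exactly when (a) $AB(I-P)=0$ and (b) the form $(y,ABy)_W$ is definite on the range of $A$. They also observed that a matrix $B$ which resembles $G$ saves iterations but is expensive to apply, and they left this trade-off to the user. Mapping matrices were later combined with GMRES by Hayami *et al.* (2010).

Several remedies for ill-conditioned weights are known. Stewart (1989) and Todd (1990) proved that $G$ stays bounded as $W$ runs through the positive diagonal matrices. The maximum weight basis preconditioner gives a condition number bounded independently of such weights (Monteiro *et al.* (2004)), but it needs the factorization of a basis. Randomized preconditioning (Rokhlin and Tygert (2008)) needs at least $n$ products and a dense factorization. The iterative method of Bobrovnikova and Vavasis (2001) addresses accuracy when the weights form a few layers. None of these gives a dimension-free bound on the number of products that grows slowly with $\omega$. For $W=I$ the optimal number has order $\mathrm{cond}(A)\ln(1/\varepsilon)$, even for randomized algorithms (Dereziński *et al.* (2026)).

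In this paper we determine, nearly exactly, what a good mapping matrix costs under the following hypothesis. We say that $(A,W)$ belongs to the class $\mathcal P(\chi,K,\omega)$ if (1.2) holds and there exists an $n\times m$ matrix $H$ with

$$AHA=A,\qquad\|H\|\le\chi,\qquad\|AH\|_W\le K.\tag{1.4}$$

The optimal inverse $G$ has $\|AG\|_W\le1$, so $H$ is optimal up to the factor $K$. In a full-rank linear model with error covariance $W^{-1}$, the hypothesis says that some linear unbiased estimator has norm at most $\chi$ and covariance at most $K^2$ times that of the best one.

Only the existence of $H$ is assumed. The weights need not form layers, and $G$ itself may have norm of order $\omega^{1/2}$ when $\chi=K=2$ (Example 4.1).

An algorithm is given $W$, $b$ and the numbers $\chi,K,\omega,\varepsilon$. It has access to $A$ only through products $Az$ and $A^Tz$. All other operations are exact and are not counted. It must return $x$ with

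$$\|A(x-\bar x)\|_W\le\varepsilon\|A\bar x\|_W.\tag{1.5}$$

Let $q^*=q^*(\chi,K,\omega,\varepsilon)$ be the least number of products with which a possibly randomized algorithm achieves (1.5) with probability at least $1/2$, for every $b$ and every pair in $\mathcal P(\chi,K,\omega)$ of any dimension.

**THEOREM 1.1.** *Let $\chi\ge4$, $K\ge128$, $\omega\ge K^2$ and $0<\varepsilon\le1/4$, and put $\lambda=\log_2(\ln\omega/\ln K)$. Then*

$$\frac{\chi}{12}\Big(\frac K{64}\Big)^{\lfloor\lambda\rfloor-1}\ln\frac1\varepsilon-2\ \le\ q^*\ \le\ \chi\,(48K\ln K)^{\lceil\lambda\rceil}\ln\frac1\varepsilon.\tag{1.6}$$

*The upper bound holds for all $\chi\ge1$ and $K\ge2$. It is achieved by* CR-WLS($k$), *for every $k\ge0$, with an explicit deterministic mapping matrix.*

Squaring $\omega$ increases $\lambda$ by one, and so multiplies both bounds by roughly $K$. For fixed $K\ge128$ the cost is therefore polylogarithmic in $\omega$, and the exponent of $\ln\omega$ lies between

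$$\log_2K-6\qquad\text{and}\qquad\log_2K+\log_2\ln K+6 .$$

In particular, no bound polynomial in $K$ and $\ln\omega$ together is possible.

Section 2 constructs the mapping matrix. Section 3 proves the lower bound and derives a necessary and sufficient condition on $K$ for polylogarithmic worst-case cost. Section 4 discusses the hypothesis (1.4), and Section 5 concludes.

## 2. Construction of the mapping matrix

In this section we bisect the range of the weights on a logarithmic scale, treat the two halves recursively, and join the results. The use of Chebyshev iteration at each level of a recursion goes back to multilevel methods such as that of Axelsson and Vassilevski (1989); see also Kelner *et al.* (2022) for objectives with several scales. The two-level estimate in Lemma 2.3 is of the subspace correction type (Xu (1992)). The additional ingredient here is a transfer matrix which is refined together with the approximate inverse.

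Let $(A,W)\in\mathcal P(\chi,K,\omega)$ with $\chi\ge1$ and $K\ge2$. All the $n\times n$ matrices constructed below leave the range of $A^T$ invariant. We may restrict them to this range and replace $H$ by $A^+AH$. Thus we assume that $A$ has full column rank, so that $HA=I$.

Put $\mu=\chi^{-2}$ and $\eta=1/(K^2+2)\le1/6$. For $t>0$ define

$$W_t=(W^{-1}+t^{-1}I)^{-1},\qquad N_t=A^TW_tA.$$

A product with $N_t$ costs two counted products and one shifted solve with $W$. For $0<s\le t$ define

$$M_{s,t}=N_t+\mu sI,\qquad J_{s,t}(x,y)=\|y\|_{N_t}^2+\mu s\|y-x\|^2.$$

Completing the square gives

$$J_{s,t}(x,y)=\min_zJ_{s,t}(x,z)+\|y-\mu sM_{s,t}^{-1}x\|_{M_{s,t}}^2.\tag{2.1}$$

The matrix $H$ is used only in the first of three lemmas.

**LEMMA 2.1.** *Let $0<s\le t$. Then*

$$N_s\le N_t\le(t/s)N_s,\qquad N_t\le tI,\qquad N_t\le N,\qquad \mu I\le N,$$

*and $N\le2N_t$ if $t\ge\omega$. Moreover, for every $x$,*

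$$\min_yJ_{s,t}(x,y)\le K^2\|x\|_{N_s}^2.\tag{2.2}$$

PROOF. An eigenvalue $w$ of $W$ corresponds to the eigenvalue $wt/(w+t)$ of $W_t$. This gives the matrix inequalities involving $N_t$. Also $\|x\|=\|HAx\|\le\chi\|Ax\|_W$, which gives $\mu I\le N$.

Put $f=W^{-1}W_sAx$ and $g=s^{-1}W_sAx$. Then

$$f+g=Ax,\qquad\|f\|_W^2+s\|g\|^2=\|x\|_{N_s}^2.$$

For $y=Hf$ we have $x-y=Hg$. Hence $\|y\|_{N_t}\le\|AHf\|_W\le K\|f\|_W$ and $\mu s\|x-y\|^2\le s\|g\|^2$, which proves (2.2). □

Inequality (2.2) is a form of what interpolation theory calls K-closedness (Pisier (1992)).

We call a pair $(D,F)$ of $n\times n$ matrices *admissible for* $[s,t]$ if $D$ is symmetric and, with $M=M_{s,t}$,

$$(1-\eta)M^{-1}\le D\le(1+\eta)M^{-1},\tag{2.3a}$$

$$\|Fx-\mu sM^{-1}x\|_M\le\|x\|_{N_s}\qquad\text{for every }x.\tag{2.3b}$$

By (2.1) and (2.2), an admissible pair satisfies

$$J_{s,t}(x,Fx)\le(K^2+1)\|x\|_{N_s}^2.\tag{2.4}$$

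Thus $F$ moves a vector which is small for the weight $W_s$ to a nearby vector which is small for $W_t$.

**LEMMA 2.2.** *Write $M=M_{s,t}$. Let $E$ be symmetric, with the eigenvalues of $EM$ in a known interval $[\alpha,\beta]$, $0<\alpha<\beta$. Let $\tilde F$ satisfy*

$$J_{s,t}(x,\tilde Fx)\le\eta^{-2}\|x\|_{N_s}^2\qquad\text{for every }x.\tag{2.5}$$

*For every integer $\nu\ge2(\beta/\alpha)^{1/2}\ln K$ there is an explicit polynomial $\varphi$ of degree $\nu-1$ such that*

$$D=\varphi(EM)E,\qquad F=\tilde F-D(M\tilde F-\mu sI)\tag{2.6}$$

*form an admissible pair for $[s,t]$.*

PROOF. Let $1-z\varphi(z)$ be the Chebyshev polynomial of degree $\nu$ for $[\alpha,\beta]$, normalized at $z=0$. Then $D$ is symmetric, and

$$\|I-DM\|_M\le2\exp\big(-2\nu(\alpha/\beta)^{1/2}\big)\le2K^{-4}\le\eta .$$

This is (2.3a). With $y=\mu sM^{-1}x$ we have $Fx-y=(I-DM)(\tilde Fx-y)$. By (2.1) and (2.5), $\|\tilde Fx-y\|_M\le\eta^{-1}\|x\|_{N_s}$, and (2.3b) follows. □

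**LEMMA 2.3.** *Let $s\le u\le t$. Suppose that $(D_1,F_1)$ is admissible for $[s,u]$ and $(D_2,F_2)$ is admissible for $[u,t]$. Put*

$$E=D_2+F_2D_1F_2^T,\qquad\tilde F=F_2F_1.$$

*Then $\tilde F$ satisfies* (2.5), *and the eigenvalues of $EM_{s,t}$ lie in $[1/6,\ 7(K^2+3)/6]$.*

PROOF. For any $x$ and $y$, the triangle inequality, (2.4) and the Cauchy–Schwarz inequality give

$$\begin{aligned}
J_{s,t}(x,F_2y)^{1/2}&\le J_{u,t}(y,F_2y)^{1/2}+(\mu s)^{1/2}\|y-x\|\\
&\le(K^2+1)^{1/2}\|y\|_{N_u}+(\mu s)^{1/2}\|y-x\|\\
&\le(K^2+2)^{1/2}J_{s,u}(x,y)^{1/2}.
\end{aligned}\tag{2.7}$$

Taking $y=F_1x$ and using (2.4) again proves (2.5).

Write $M=M_{s,t}$, $M_1=M_{s,u}$, $M_2=M_{u,t}$ and

$$E_0=M_2^{-1}+F_2M_1^{-1}F_2^T.$$

For $x=0$, (2.7) says that $\|M^{1/2}F_2M_1^{-1/2}\|^2\le K^2+2$. Since $M\le M_2$, it follows that $E_0\le(K^2+3)M^{-1}$.

For the opposite bound, note that $x-\mu uM_2^{-1}x=M_2^{-1}N_tx$. The $M_2$-norm of this vector is at most $\|x\|_{N_t}$, because $N_t\le M_2$. By (2.3b),

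$$\|x-F_2x\|_{M_2}\le\|x\|_{N_t}+\|x\|_{N_u}\le2\|x\|_M.$$

We also have $\|x\|_{M_1}\le\|x\|_M$. Hence, for every $z$,

$$z^Tx=z^T(x-F_2x)+(F_2^Tz)^Tx\le(z^TE_0z)^{1/2}\sqrt5\,\|x\|_M.$$

The choice $x=M^{-1}z$ yields $M^{-1}\le5E_0$. Finally, $\frac56E_0\le E\le\frac76E_0$ by (2.3a). □

We can now state the result of this section.

**THEOREM 2.1.** *Let $(A,W)\in\mathcal P(\chi,K,\omega)$ with $\chi\ge1$ and $K\ge2$, and let $d\ge1$ be an integer with $\omega\le K^{2^d}$. There is a symmetric matrix $D$, constructed without $H$, which can be applied to a vector with at most*

$$c_d=\frac\chi8(48K\ln K)^d$$

*products with $A$ or $A^T$, and which has the following property. For $B=DA^TW$ and every $k\ge0$, the residuals of* (1.3) *satisfy*

$$\|r_{i+1}-\bar r\|_W\le0.7\,\|r_i-\bar r\|_W\tag{2.8}$$

*as long as $r_i\ne\bar r$.*

PROOF. We show by induction on $d$ that, whenever $t/s=K^{2^d}$, there is an admissible pair for $[s,t]$ such that each of $D$, $F$ and $F^T$ costs at most $c_d$ products.

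For $d=1$ take $E=\tilde F=I$ in Lemma 2.2. By Lemma 2.1, $J_{s,t}(x,x)\le K^2\|x\|_{N_s}^2$, and the eigenvalues of $M_{s,t}$ lie in $[\mu s,\ t+\mu s]$. We may therefore take

$$\nu=\big\lceil2(K^2\chi^2+1)^{1/2}\ln K\big\rceil\le3\chi K\ln K.$$

Each of the three matrices costs at most $2\nu\le c_1$ products.

To pass from $d$ to $d+1$, apply Lemma 2.3 with $u=(st)^{1/2}$, and then Lemma 2.2. Here $\beta/\alpha=7(K^2+3)\le(7K/2)^2$, so

$$\nu=\lceil7K\ln K\rceil\le8K\ln K$$

suffices. A product with $E$ costs at most $4c_d$, and one with $D$ at most $4\nu c_d+2(\nu-1)$. Each of $F$ and $F^T=\tilde F^T(I-MD)+\mu sD$ needs one product with $D$, one with $M$, and one with $\tilde F$ or $\tilde F^T$. Since $c_d\ge2$ and $\nu\ge2$, the total is at most

$$(4\nu+2)c_d+2\nu\le6\nu c_d\le c_{d+1}.$$

This completes the induction.

Now take $s=1$ and $t=K^{2^d}\ge\omega$. Lemma 2.1 gives $N/2\le M_{1,t}\le2N$. By (2.3a), the eigenvalues of $DN$ lie in $[5/12,\ 7/3]$.

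The orthogonality relations of Orthomin($k$) (Eisenstat *et al.* (1983)) give

$$(r_i,Ap_i)_W=(r_i,ABr_i)_W,\qquad\|Ap_i\|_W\le\|ABr_i\|_W.$$

The first quantity is positive if $r_i\ne\bar r$, so the step is defined. The two relations imply $\|r_{i+1}\|_W\le\|r_i-\alpha ABr_i\|_W$ for every real $\alpha$. Since $\bar r$ is $W$-orthogonal to the range of $A$, we obtain

$$\|r_{i+1}-\bar r\|_W\le\|(I-\alpha DN)(\bar x-x_i)\|_N.$$

The choice $\alpha=8/11$ gives the factor $23/33<0.7$. □

None of these matrices is formed explicitly. Applying $D$ requires $O(d)$ work vectors.

## 3. A lower bound for all algorithms

In this section we show that a factor of order $K$ at each level of the recursion cannot be avoided. We first construct a triangular matrix $T$ of order $2^d$ with $\|T^{-1}\|\ge L^d$. Nevertheless, for every real $g$, the range of $\binom{T}{gI}$ will have a projector with triangular blocks and norm $O(L)$, uniformly in $d$.

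Fix $L\ge2$ and an integer $d\ge0$, and put $p=2^d$. Indices run over $0,\dots,p-1$. For $i>0$ let $2^{h(i)}$ be the largest power of two dividing $i$, and put $h(0)=d$. The *parent* of $i>0$ is $\pi(i)=i-2^{h(i)}$; note that $h(\pi(i))>h(i)$. The children of $j$ are the indices $j+2^h$ with $0\le h<h(j)$. The index $j$ and its descendants fill the interval $[j,\ j+2^{h(j)})$.

Define

$$T=I-LR,\qquad R_{i,\pi(i)}=2^{h(i)+1-h(\pi(i))}\quad(i>0),\tag{3.1}$$

all other entries of $R$ being zero. The columns of $R$ have disjoint supports, and the nonzero entries of a column are $1,\frac12,\frac14,\dots$. Hence $\|R\|\le2/\sqrt3$.

**LEMMA 3.1.** *We have $\|T^{-1}\|\ge L^d$. For every real $g$ there are lower triangular matrices $U$ and $V$, with $U_{ii}^2+V_{ii}^2\le1$ for all $i$, such that*

$$UT+gV=I,\qquad\left\|\begin{pmatrix}T\\ gI\end{pmatrix}\begin{pmatrix}U&V\end{pmatrix}\right\|\le64L.\tag{3.2}$$

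PROOF. Let $e$ denote the first unit vector, in any dimension. Define $w_h\in R^{2^h}$ by

$$w_0=0,\qquad w_{h+1}=\begin{pmatrix}w_h/2\\ L(e+w_h)\end{pmatrix},$$

and put $n_h=\|e+w_h\|$. Then $e^Tw_h=0$, and

$$n_h^2=1+\|w_h\|^2,\qquad Ln_h\le\|w_{h+1}\|\le n_{h+1}.\tag{3.3}$$

Suppose that $h\le h(j)$ and that $(Tx)_i=0$ for $j<i<j+2^h$. Then

$$x|_{[j,\,j+2^h)}=x_je+2^{h-h(j)}x_jw_h.\tag{3.4}$$

This follows by induction on $h$. Indeed, the second half of an interval of length $2^{h+1}$ starts at $i=j+2^h$, where $h(i)=h$ and $x_i=L2^{h+1-h(j)}x_j$.

In particular, column $j$ of $T^{-1}$ equals $e+w_{h(j)}$ on $[j,\ j+2^{h(j)})$ and vanishes elsewhere. Hence $\|T^{-1}\|\ge n_d\ge L^d$. Columns with the same value of $h(j)$ have disjoint supports. Therefore, if $f$ is supported on the indices with $h(j)\le h$,

$$\|T^{-1}f\|\le(n_0+\dots+n_h)\|f\|\le2n_h\|f\|.\tag{3.5}$$

Two ranges of $g$ are easy. If $|g|\ge1$, take $U=0$ and $V=I/g$; the norm in (3.2) is at most $\|T\|+1\le2L+2$. If $|g|<1$ and $|g|\,\|w_d\|<1$, take $U=T^{-1}$ and $V=0$; by (3.3) and (3.5) the norm is at most $1+2\sqrt2$.

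In the remaining case $|g|<1$, and there is a least $c\in\{1,\dots,d\}$ for which $\rho=|g|\,\|w_c\|\ge1$. By minimality and the recursion for $w_c$, we have $\rho^2\le\frac14+2L^2$. Thus

$$1\le\rho\le3L/2.\tag{3.6}$$

Cut the index set into consecutive blocks of length $2^c$. We call the first index $j$ of a block its *leader*, and write $x_{[j]}$ for the restriction of a vector $x$ to that block. The leaders are the indices with $h(j)\ge c$.

*Definition of $U$ and $V$.* Given $f,y\in R^p$, we define $\hat x=Uf+Vy$. Let $f^\circ$ be $f$ with its entries at the leaders set to zero, and put $z=T^{-1}f^\circ$. Then $z$ vanishes at the leaders, and by (3.3) and (3.5),

$$\|z\|\le(2/L)\|w_c\|\,\|f\|.\tag{3.7}$$

If $x$ satisfies $(Tx)_i=f_i$ at all non-leaders, then (3.4), applied to $x-z$, gives

$$x_{[j]}=z_{[j]}+x_je+2^{c-h(j)}x_jw_c\qquad\text{for every leader }j.\tag{3.8}$$

For each leader $j$ put

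$$\theta_j=w_c^T(y/g-z)_{[j]}\big/\|w_c\|^2.$$

Set $\hat x_0=f_0$. For a leader $i>0$, with $h=h(i)$, set

$$\hat x_i=f_i+2L^{c+1-h}\theta_{i-2^c}-2\sum_{a=c}^{h-1}L^{a+1-h}f_{i-2^a}.\tag{3.9}$$

For a non-leader $i$, determine $\hat x_i$ from $(T\hat x)_i=f_i$. In all cases $\hat x_i-f_i$ depends only on entries of $f$ and $y$ with index less than $i$. So $U$ and $V$ are lower triangular, with $U_{ii}=1$ and $V_{ii}=0$.

*The identity in* (3.2). Let $f=Tx$ and $y=gx$. By (3.8), $\theta_j=2^{c-h(j)}x_j$. Fix a leader $i>0$, let $h=h(i)$, and put

$$\zeta_a=2^{a-h(i-2^a)}x_{i-2^a}\qquad(c\le a\le h).$$

For $a<h$ we have $h(i-2^a)=a$ and $\pi(i-2^a)=i-2^{a+1}$. Consequently

$$\theta_{i-2^c}=\zeta_c,\qquad f_{i-2^a}=\zeta_a-L\zeta_{a+1}\quad(c\le a<h),\qquad f_i=x_i-2L\zeta_h.$$

The sum in (3.9) telescopes and gives $\hat x_i=x_i$. Also $\hat x_0=x_0$. By (3.8), $\hat x=x$.

*The norm in* (3.2). Let $\|f\|^2+\|y\|^2\le1$. By (3.7), $\|\theta\|\le1/\rho+2/L\le2$. Let $\xi$ be the vector of the entries of $\hat x$ at the leaders. Split it into $\xi'$, formed by the leaders with $i=0$ or $h(i)>c$, and the remainder $\xi''$.

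The indices $i-2^a$ in the sums in (3.9) are distinct for distinct pairs $(i,a)$, since $a=h(i-2^a)$. The coefficients in each sum, including the factor 2, have Euclidean norm at most $2(1-L^{-2})^{-1/2}<3$. Estimating the three terms of (3.9) separately, we obtain

$$\|\xi'\|\le1+2\|\theta\|+3\le8,\qquad\|\xi''\|\le1+2L\|\theta\|\le5+2L/\rho.$$

Thus $\|\xi\|\le13+2L/\rho$. Formula (3.8) applies to $\hat x$, and with (3.6) and (3.7) it gives

$$\|g\hat x\|\le2\rho/L+(|g|+\rho)\|\xi\|\le3+26\rho+4L\le45L.$$

At non-leaders $T\hat x$ agrees with $f$. The parent of a nonzero leader is one of the indices of $\xi'$. Therefore

$$\|T\hat x\|\le1+\|\xi\|+L\|R\|\,\|\xi'\|\le14+12L\le19L.$$

Adding the two estimates proves (3.2). □

Because these matrices are triangular, graded weights turn them into a well-conditioned matrix with a well-conditioned left inverse.

*Example 3.1.* Let $\chi\ge4$ and $K\ge128$. Put $L=K/64$, $\delta=3/\chi$, $\Omega=\mathrm{diag}(1,K,\dots,K^{p-1})$ and $T'=\Omega^{-1}T\Omega$. For any symmetric matrix $S$ with $\|S\|\le1/2$, define

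$$A=\begin{pmatrix}\delta T'\otimes I\\ I_p\otimes S\end{pmatrix},\qquad W=\begin{pmatrix}\Omega^2\otimes I&0\\0&\Omega^2\otimes I\end{pmatrix}.\tag{3.10}$$

We verify that $(A,W)\in\mathcal P(\chi,K,K^{2^{d+1}})$.

Clearly $I\le W\le K^{2p}I$. Diagonalizing $S$ by an orthogonal matrix leaves $W$ unchanged and splits $A$ into a direct sum. So it is enough to treat a scalar $S=\sigma$. The scaling by $\Omega$ divides each entry of $R$ by at least $K$, whence $\|T'-I\|\le1/32$. Since $\delta\le3/4$, this gives $\|A\|\le1$.

Apply Lemma 3.1 with $g=\sigma/\delta$, and put

$$H=\delta^{-1}\Omega^{-1}\begin{pmatrix}U\Omega&V\Omega\end{pmatrix}.$$

Then $HA=I$. The matrix $W^{1/2}AHW^{-1/2}$ is the one in (3.2), so $\|AH\|_W\le K$.

It remains to bound $\|H\|$. Write $\begin{pmatrix}TU&TV\end{pmatrix}=\sum_{j\ge0}Y_j$, where $Y_j$ retains the $j$-th subdiagonal of both blocks. The rows of $Y_j$ have disjoint supports, so $\|Y_j\|$ is its largest row norm. Hence $\|Y_0\|\le1$ and $\|Y_j\|\le K$. Since $\delta T'H=\sum_jK^{-j}Y_j$,

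$$\|H\|\le\frac1\delta\cdot\frac{32}{31}\Big(1+\frac K{K-1}\Big)\le\frac3\delta=\chi.$$

We next need a form of the classical lower bound for linear systems (Nemirovsky and Yudin (1983)). The reduction of randomized algorithms to block Krylov spaces is due to Chewi *et al.* (2024); see also Dereziński *et al.* (2026). We include a proof because we must count *rounds*. In one round an algorithm chooses several vectors and then receives all their products.

**LEMMA 3.2.** *Let $\beta>0$, and let $q\ge0$ and $s\ge1$ be integers. There is a random pair $(S,v)$, with $S$ symmetric, $\|S\|\le1/2$ and $v\ne0$, which has the following property. Put $Y=\beta^2I+S^2$ and $\bar z=Y^{-1}v$. If an algorithm is given $v$ and makes $q$ rounds of at most $s$ products with $S$, then with probability greater than $1/2$ its output $z$ satisfies*

$$\|z-\bar z\|_Y\ge\tfrac12e^{-2\beta(q+2)}\|\bar z\|_Y.$$

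PROOF. Put $l=\lfloor q/2\rfloor+1$ and $t_j=(1-\cos(j\pi/l))/8$ for $0\le j\le l$. Let $\lambda_j$ be the value at $-\beta^2$ of the $j$-th Lagrange polynomial for these nodes. The $\lambda_j$ alternate in sign. Interpolating the Chebyshev polynomial of degree $l$ for $[0,1/4]$ therefore gives

$$\Lambda:=\sum_j|\lambda_j|=\cosh\big(l\,\mathrm{arcosh}(1+8\beta^2)\big)\le e^{4\beta l}\le e^{2\beta(q+2)}.$$

Put $r=qs+1$. Let $S_0$ be block diagonal with the $2l+2$ blocks $\pm t_j^{1/2}I$, each of order $6(l+1)r$. Let $v_0$ have squared norm $(\beta^2+t_j)|\lambda_j|/(2\Lambda)$ in each of the two blocks belonging to $t_j$. Take $S=O^TS_0O$ and $v=O^Tv_0$, where $O$ is a Haar distributed orthogonal matrix. Then $\|\bar z\|_Y=1$.

Fix the random choices of the algorithm, and generate $O$ gradually. At each stage $O$ has been revealed on a subspace $X$. Conditionally on what has been revealed, it maps $X^\perp$ onto $(OX)^\perp$ by a uniformly distributed isometry. By the invariance of Haar measure, this remains true after either of the following moves, in which $w$ is a unit vector determined by the past.

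(i) For $w\perp X$, reveal $Ow$. We generate it as the normalized projection onto $(OX)^\perp$ of the next member of a sequence $\gamma_1,\gamma_2,\dots$ of independent standard Gaussian vectors.

(ii) For $w\perp OX$, reveal $O^Tw$.

Begin with move (ii) for $v_0/\|v_0\|$, which determines $v$. In each round, use moves (i) until $X$ contains all the query vectors $y$. Then use moves (ii) until $OX$ contains all the vectors $S_0Oy$; this determines the answers $Sy$. At the end, use move (i) if necessary so that $X$ contains $z$.

At most $r$ Gaussian vectors are used, and each round raises the degree in $S_0$ by at most one. Hence

$$Oz=\varphi(S_0)v_0+\sum_{i=1}^r\varphi_i(S_0)\gamma_i$$

for some polynomials $\varphi,\varphi_i$ of degree at most $q$.

Consider one block, and project the part of $v_0$ in it onto the span of the parts of $\gamma_1,\dots,\gamma_r$ in it. The expected fraction of the squared norm that is retained is $1/(6(l+1))$. By Markov's inequality and a union bound, with probability at least $5/9$ this fraction is at most $3/4$ in every block. In that event, with $\psi(\sigma)=1-(\beta^2+\sigma^2)\varphi(\sigma)$,

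$$\|z-\bar z\|_Y^2\ge\frac14\sum_j\frac{|\lambda_j|}{2\Lambda}\Big(\psi(t_j^{1/2})^2+\psi(-t_j^{1/2})^2\Big)\ge\frac1{4\Lambda}\sum_j|\lambda_j|\psi_0(t_j)^2,$$

where $\psi_0(\sigma^2)$ is the even part of $\psi$. The degree of $\psi_0$ is at most $l$, so $\sum_j\lambda_j\psi_0(t_j)=\psi_0(-\beta^2)=1$. By the Cauchy–Schwarz inequality, the last sum in the display is at least $1/\Lambda$. Thus $\|z-\bar z\|_Y\ge1/(2\Lambda)$. □

**THEOREM 3.1.** *Let $\chi\ge4$, $K\ge128$ and $0<\varepsilon<1/2$, and let $d\ge0$ be an integer with $\omega\ge K^{2^{d+1}}$. Suppose that an algorithm makes $q$ rounds of at most $s$ products with $A$ or $A^T$, where $s$ is arbitrary but independent of the dimension. Suppose that it achieves* (1.5) *with probability at least $1/2$, for every $b$ and every pair in $\mathcal P(\chi,K,\omega)$ with diagonal $W$. Then*

$$q\ge\frac\chi6\Big(\frac K{64}\Big)^d\ln\frac1{2\varepsilon}-2.$$

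PROOF. We use Example 3.1. Let $\tau\le L^{-d}$ be the least singular value of $T$, let $u$ be a corresponding unit right singular vector, and put $\beta=\delta\tau$. Take $(S,v)$ from Lemma 3.2, with $ps$ in place of $s$. Define $A$ and $W$ by (3.10), and put

$$b=W^{-1/2}\begin{pmatrix}(\delta\tau^2)^{-1}\,Tu\otimes v\\0\end{pmatrix}.$$

One round of the algorithm can be simulated by one round of $ps$ products with $S$.

In the variable $x'=(\Omega\otimes I)x$, the normal equation is

$$(\delta^2T^TT\otimes I+I_p\otimes S^2)\,x'=u\otimes v.$$

The vectors of the form $u\otimes z$ make up an invariant subspace of this symmetric matrix, on which it acts as $Y$. So the solution is $u\otimes\bar z$. If $x$ is the output of the algorithm and $z=(u^T\Omega\otimes I)x$, it follows that

$$\|A\bar x\|_W=\|\bar z\|_Y,\qquad\|A(x-\bar x)\|_W\ge\|z-\bar z\|_Y.$$

With positive probability, both (1.5) and the inequality of Lemma 3.2 hold. Hence $2\varepsilon\ge e^{-2\beta(q+2)}$. Since $\beta\le(3/\chi)(K/64)^{-d}$, the assertion follows. □

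PROOF OF THEOREM 1.1. For the lower bound, take $s=1$ and $d=\lfloor\lambda\rfloor-1$ in Theorem 3.1, and note that $\ln(1/(2\varepsilon))\ge\frac12\ln(1/\varepsilon)$.

For the upper bound, take $d=\lceil\lambda\rceil$ in Theorem 2.1 and start from $x_0=0$. By (2.8), at most $\lceil3\ln(1/\varepsilon)\rceil\le4\ln(1/\varepsilon)$ steps give (1.5). A step computes $Br_i$ and $ABr_i$ and obtains $Ap_i$ by recurrence, so it costs at most $c_d+2\le2c_d$ products. □

**COROLLARY 3.1.** *Fix $\chi\ge4$ and $0<\varepsilon\le1/4$. Let $K=K(\omega)\ge2$, and let $\omega\to\infty$. Then*

(i) *$q^*=(\ln\omega)^{O(1)}$ if and only if $K=O(1)$;*

(ii) *$q^*=\omega^{o(1)}$ if and only if $K=\omega^{o(1)}$.*

PROOF. For $K^2\le\omega$, the upper bound gives $\ln q^*=O((\lambda+1)\ln K)$, where $\ln K=2^{-\lambda}\ln\omega$. This proves both sufficiency statements.

For necessity, note that $q^*$ is nondecreasing in $K$. If $K\to\infty$ along a sequence, apply the lower bound with an arbitrarily large fixed value of $K$. If $K\ge\omega^a$ along a sequence, with $0<a\le1/4$, apply it with the value $\omega^a$, for which $\lambda\ge2$. □

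## 4. Discussion about the class of problems

In this section $A$ has full column rank. If $H$ were available, we could use $B=HW^{-1}H^TA^TW$. Since $N^{-1}\le HW^{-1}H^T\le K^2N^{-1}$, conjugate gradients with this preconditioner would need only $O(K\ln(1/\varepsilon))$ steps. Theorem 1.1 thus measures the price of not knowing $H$.

The hypothesis can also be expressed without $H$. Up to a constant factor in $K$, it asks that the least squares inverse be bounded by $\chi$ for *some* weight within a factor $K^2$ of $W$.

**THEOREM 4.1.** *For a symmetric positive definite $W'$, put $G'=(A^TW'A)^{-1}A^TW'$. If $W'\le W\le K^2W'$, then $\|AG'\|_W\le K$. Conversely, if $HA=I$ and $\|AH\|_W\le K$, then $H=G'$ for some $W'$ with $W'\le W\le10K^2W'$.*

PROOF. The first statement follows from

$$\|AG'y\|_W\le K\|AG'y\|_{W'}\le K\|y\|_{W'}\le K\|y\|_W.$$

For the second, put $\Pi=AH$ and $W''=\Pi^TW\Pi+(I-\Pi)^TW(I-\Pi)$. Then $A^TW''(I-\Pi)=0$, so $H$ is the least squares inverse for $W''$. Since $\|I-\Pi\|_W\le2K$, we have $W/2\le W''\le5K^2W$. Take $W'=W''/(5K^2)$. □

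Changing the weights by bounded factors therefore changes $K$ by a bounded factor and leaves $\chi$ alone.

*Example 4.1.* Let $A=2^{-1/2}(1,\ \omega^{-1/2})^T$ and $W=\mathrm{diag}(1,\omega)$. Then $H=(\sqrt2,\ 0)$ satisfies (1.4) with $\chi=K=\sqrt2$, whereas $G=2^{-1/2}(1,\ \omega^{1/2})$. So (1.4) is much weaker than a bound on $\|G\|$ or on the constant of Stewart and Todd.

*Example 4.2.* Let $W=\mathrm{diag}(\omega_i)$. Suppose that $HA=I$ and that $(AH)_{ij}\ne0$ only if $\omega_i\le\beta\omega_j$. Then $\|AH\|_W\le\beta^{1/2}\|\,|AH|\,\|$, where $|\cdot|$ is the entrywise absolute value. This is the situation in spline fitting when $H$ is a local quasi-interpolant. Only the ratios of neighbouring weights enter $K$.

*Example 4.3.* Let $m=2n$, and let $3\sqrt n\,A$ have independent standard Gaussian entries. Fix $\omega\ge e^2$, and let $W'=\mathrm{diag}(\omega_i)$ with $\omega_i=\omega^{(m-i)/(m-1)}$. These weights have no separated layers. Put $a=1/\ln\omega$, $i=\lfloor(1-a)n\rfloor$ and $j=\lceil(1+a)n\rceil$.

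The extreme singular values of a standard Gaussian matrix with sides $n_1,n_2$ proportional to $n$ are $|\sqrt{n_1}\pm\sqrt{n_2}|+o(\sqrt n)$ (Bai and Yin (1993)). So the following holds with probability tending to one as $n\to\infty$: we have $\|A\|\le1$, and both the first $i$ rows and the first $j$ rows of $A$ have least singular value at least $\delta=a/7$. Also $\omega_{i+1}\le4\omega_j$ for large $n$.

For a unit vector $z$, the vector $y=G'^Tz$ minimizes $y^TW'^{-1}y$ subject to $A^Ty=z$. Comparison with a solution supported on the first $j$ rows gives $y^TW'^{-1}y\le1/(\omega_j\delta^2)$. Hence the last $m-i$ entries of $y$ have norm at most $2/\delta$. The constraint then bounds the norm of the first $i$ entries by $(1+2/\delta)/\delta$. Thus $\|G'\|\le5/\delta^2=245(\ln\omega)^2$.

By Theorems 4.1 and 2.1 with $K=2$, the problem is solved with $O((\ln\omega)^9\ln(1/\varepsilon))$ products for every $W$ with $W'\le W\le4W'$, diagonal or not. In contrast, $\mathrm{cond}(N)$ is at least of order $\omega^{1/2}$. Indeed, the first row of $A$ gives $\lambda_{\max}(N)\ge\omega/10$ with probability tending to one, and a vector orthogonal to the first $n-1$ rows gives $\lambda_{\min}(N)\le4\omega_n$.

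## 5. Conclusion

When a well-conditioned generalized inverse exists that is optimal up to a fixed factor $K$, a mapping matrix with a uniform convergence factor can be applied with a number of products polylogarithmic in the condition number of the weight. The inverse itself need not be known. For large $K$ the best worst-case exponent is $\log_2K+O(\ln\ln K)$, and neither randomization nor block products of a fixed size improve its leading term.

The two bounds differ by a factor of order $\ln K$ at each level of the recursion, and the exact exponent for small $K$ is not determined here. The constants have not been optimized, and the effect of rounding errors remains to be studied.
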